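# Global Optimal Control of Unknown Analytic Plants via Feasible Noisy Measurements of the Terminal Loss

Claude

*Autonomous unpublished manuscript*

**Key Words**—Optimization; optimal control; noisy measurements; constraints; global optimum; minimax rate.

**Abstract**—An input profile is to be optimized for an unknown ordinary differential equation on a fixed horizon. The state is hidden, and each run returns only the terminal loss in sub-Gaussian noise. Every run must use an input from a given, otherwise arbitrary, set of uniformly bounded measurable profiles. It is shown that, if the vector field is real-analytic and the trajectories are uniformly bounded, $N$ runs yield a profile whose loss is within $N^{-1/2+o(1)}$ of the *global* optimum, almost surely. The state dimension need not be known. Under box constraints and quadratic growth, the optimal profile itself is recovered at this rate. If the field is analytic in state and input but only $C^s$ in time, with known bounds, the rate is $N^{-s/(2s+2)+o(1)}$. Both exponents are minimax optimal under box constraints, whereas with only $r$ bounded derivatives the worst-case error is at least of order $(\log N)^{-r^2}$. The results count measurements, not computation.

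## 1. *Introduction*

Simultaneous perturbation stochastic approximation (SPSA; Spall, 1992) optimizes a system from noisy measurements of its loss. Sadegh (1997) adapted it to the case where each measurement is a real experiment, so that the measured points, as well as the solution, must satisfy the constraints. His result is almost-sure convergence to the Kuhn–Tucker set. Convergence rates, error bounds and the choice of gains were left open.

The application in that paper asks for more than its theorem provides. One seeks the best temperature *profile* for a chemical reactor, without a model, by applying admissible profiles and measuring only the final yield. The unknown is a function of time, and the desired optimum is global. The algorithm instead seeks a stationary point among profiles with eight constant pieces. We study the original question: how many feasible experiments are needed to solve the optimal control problem itself?

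Later work on constrained derivative-free stochastic approximation gives rates and limit laws for a fixed number $p$ of parameters; see e.g. Jia *et al.* (2023) and Ye and Na (2026). General black-box bounds deteriorate as the time grid is refined. Even for smooth, strongly convex losses, the worst-case error is of order $p/\sqrt N$ (Shamir, 2013).

Finite-sample results for nonlinear control and identification usually assume that the state is observed (Kakade *et al.*, 2020; Mania *et al.*, 2020; Musavi *et al.*, 2026). So does the local open-loop method of Eberhard *et al.* (2024). Hanson *et al.* (2020) learn input–output maps, but in mean over a distribution of inputs, which does not locate an optimum. With hidden states, general decision processes require exponentially many runs in the number of stages (Krishnamurthy *et al.*, 2016).

We show that analytic plants in continuous time behave very differently. Up to a factor $N^{o(1)}$, the loss of *all* admissible profiles can be estimated simultaneously at the same rate as the loss of a single profile. Only feasible measurements are used, and the constraint set is arbitrary. This gives the global optimum at the rate $N^{-1/2+o(1)}$. A second algorithm attains this rate for the average loss incurred during the experiments. To our knowledge, these are the first rates with optimal exponent for this problem.

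The main idea is to expand the loss in the unknown *vector field*, rather than in the input as in a Volterra or Chen–Fliess series. The expansion is uniform over all measurable inputs, and very few of its terms matter. We obtain it by the localization and Taylor argument that Cohen and DeVore (2016) developed for Kolmogorov widths; see Li and Zhang (2026) for refinements. The statistical step adapts the analysis of linear and kernel bandits (Abbasi-Yadkori *et al.*, 2011; Whitehouse *et al.*, 2023). To recover the profile, we prove a Markov-type inequality for input–output maps, which controls gradients by feasible values alone, including on the boundary of the constraints.

Section 2 gives the algorithms and their global convergence rates. Section 3 treats the profile, and Section 4 proves the lower bounds. Section 5 returns to the reactor, and Section 6 concludes.

## 2. *Least-squares algorithms and global convergence*

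Let $U\subset\mathbb R^m$ be compact, and let $G$ be any non-empty set of measurable functions $u:[0,1]\to U$. Both are known. The plant and its loss are

$$\dot x(t)=f(t,x(t),u(t)),\qquad x(0)=0\in\mathbb R^n,\qquad L_f(u)=x_1(1).\tag{1}$$

Any fixed horizon and initial state reduce to this form by scaling and translation. Analytic running and terminal costs are included by adding one state. We write $L$ for the true loss and $L^*=\inf_G L$. Run $k$ applies some $u_k\in G$ and returns

$$y_k=L(u_k)+\epsilon_k .$$

*Assumption 1.* For some $\sigma$ and all real $z$, $E\{e^{z\epsilon_k}\mid u_1,y_1,\dots,y_{k-1},u_k\}\le e^{\sigma^2z^2/2}$.

For $S\subset\mathbb R^j$, let $S_\rho\subset\mathbb C^j$ be the set of points at Euclidean distance less than $\rho$ from $S$. Fix a compact $K\subset\mathbb R^n$ and $\rho,M>0$. Put $D=K\times U$ and $d=1+n+m$.

*Assumption 2.* The field $f$ is real at real points. For every $u\in G$, the solution of (1) exists on $[0,1]$ and stays in $K$. Moreover, one of the following holds.

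- Class $\mathcal F_\omega$: $f$ is holomorphic on $([0,1]\times D)_\rho$, and $|f|\le M$ there.
- Class $\mathcal F_s$, $s>0$: the map $t\mapsto f(t,\cdot)$ has $C^s$ norm at most $M$, with values in the bounded holomorphic functions on $D_\rho$ under the supremum norm.

Here the $C^s$ norm bounds the derivatives of orders $0,\dots,\lceil s\rceil-1$ and the Hölder constant, of exponent $s-\lceil s\rceil+1$, of the last one. No convexity, controllability or observability is assumed, and $f$ need not be identifiable.

The algorithms use classes $\mathcal L_1\subset\mathcal L_2\subset\cdots$ of candidate losses. If the class $\mathcal F$ in Assumption 2 is known, take $\mathcal L_k=\{L_f:f\in\mathcal F\}$ for all $k$. Define

$$a_k=k^{-1/2},\qquad Q_k(g)=\sum_{i\le k}\bigl(y_i-g(u_i)\bigr)^2 .$$

*Algorithm A (fixed design).* At step $k$, find $(g,g',u)\in\mathcal L_k\times\mathcal L_k\times G$ that maximizes

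$$g(u)-g'(u)-a_k\sum_{i<k}\bigl(g(u_i)-g'(u_i)\bigr)^2\tag{2}$$

to within $a_k$, and set $u_k=u$. After $N$ runs, let $\hat L_N$ minimize $Q_N$ over $\mathcal L_{\lceil N/2\rceil}$ to within $1$. Let $\hat u_N$ minimize $\hat L_N$ over $G$ to within $1/N$.

*Algorithm B (on-line).* At step $k$, find $(g,u)\in\mathcal L_k\times G$ that minimizes $g(u)+a_kQ_{k-1}(g)$ to within $a_k$, and set $u_k=u$.

Both algorithms measure only in $G$. Algorithm A is a greedy design in the spirit of Wynn (1970). Its inputs do not depend on the data, so the runs may be made in parallel. Algorithm B is the least-squares form of the cost-biased estimation of Kumar and Becker (1982).

**Proposition 1.** Let Assumptions 1 and 2 hold, with the class known. Put

$$\Gamma_N=\exp\{C(\log N)^{d/(d+1)}\}\ \text{ for }\mathcal F_\omega,\qquad \Gamma_N=N^{q/2}\ \text{ for }\mathcal F_s,$$

where $q\in(1/(s+1),1]$ is arbitrary. For $N\ge3$ and $0<\delta<1$, put

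$$\Delta_N=C\,\frac{\Gamma_N+\log(1/\delta)}{\sqrt N}.$$

For a suitable constant $C$, each of the following holds with probability at least $1-\delta$.

(i) Under Algorithm A, $\sup_G|\hat L_N-L|\le\Delta_N$ and $L(\hat u_N)-L^*\le3\Delta_N$.

(ii) Under Algorithm B, $N^{-1}\sum_{k\le N}(L(u_k)-L^*)\le\Delta_N$.

The constant depends on $K,U,\rho,M,\sigma$, the dimensions and, for $\mathcal F_s$, on $s$ and $q$. It does not depend on $G$.

The proof uses two lemmas. Below, $C$ and $c$ denote positive constants that may change from line to line.

Say that a class of functions on $G$ is *dominated* by a summable positive sequence $(\lambda_j)$ if there are functions $\psi_j:G\to[-1,1]$ such that every member has the form

$$\sum_jw_j\psi_j,\qquad |w_j|\le\lambda_j .$$

A finite union of dominated classes is dominated by the concatenation of their sequences.

**Lemma 1.** The following hold with constants independent of $G$.

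(a) For each $q\in(1/(s+1),1]$, the losses of $\mathcal F_s$ are dominated by a sequence with $\sum_j\lambda_j^q\le C$.

(b) The losses of $\mathcal F_\omega$ are dominated by a single sequence with $\sum_j\lambda_j^q\le\exp(Cq^{-d})$ for all $0<q\le1$.

*Proof. Step 1: expansion of the field.* Put

$$\|h\|_*=\int_0^1\sup_{D_{\rho/2}}|h(t,\cdot)|\,dt .$$

We construct fields $\phi_i$, holomorphic in $(x,u)$ and real at real points, such that every $f$ in the class satisfies

$$f=\sum_i\theta_i(f)\phi_i,\qquad\|\phi_i\|_*\le1,\qquad\theta_i(f)\in[-b_i,b_i].\tag{3}$$

The bounds will satisfy $\sum_ib_i^q<\infty$ in case (a), and $b_i=C\exp(-ci^{1/d})$ in case (b).

Let $S\subset\mathbb R^{d'}$ be compact. Let $H$ be the real Hilbert space of square-integrable holomorphic maps $S_\rho\to\mathbb C^n$ that are real at real points. The mean-value property gives $|h|\le C\|h\|_H$ on $S_{3\rho/4}$.

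Choose a finite $\rho/8$-net $Z$ in $S_{\rho/2}$. Let $W_l\subset H$ consist of the maps whose derivatives of order less than $l$ vanish on $Z$. This closed subspace has codimension at most $Cl^{d'}$. Apply the Schwarz lemma on complex discs of radius $\rho/4$ centered at points of $Z$. It gives

$$\sup_{S_{\rho/2}}|h|\le C2^{-l}\|h\|_H,\qquad h\in W_l .$$

In particular, $\bigcap_lW_l=\{0\}$ by the identity theorem. Concatenating orthonormal bases of $W_l\ominus W_{l+1}$, $l\ge0$, therefore gives an orthonormal basis $(e_j)$ of $H$ with

$$\sup_{S_{\rho/2}}|e_j|\le C\exp(-cj^{1/d'}).$$

In case (b), take $S=[0,1]\times D$. Since $\|f\|_H\le C$, rescaling the $e_j$ yields (3).

In case (a), take $S=D$. Each coefficient $t\mapsto\langle f(t,\cdot),e_j\rangle$ has $C^s$ norm at most $C$. Its piecewise Taylor polynomial $P_l$ on the dyadic intervals of length $2^{-l}$ has error at most $C2^{-sl}$. Set $P_{-1}=0$. Then $P_l-P_{l-1}$ is a combination of at most $C2^l$ fixed rescaled monomials, with coefficients at most $C2^{-sl}$. Each monomial is supported on one interval and has $L^1$ norm at most $2^{-l}$.

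Thus (3) holds with at most $C2^l$ indices for each pair $(l,j)$, and

$$b_i=C2^{-(s+1)l}\exp(-cj^{1/(d-1)}).$$

These numbers are $q$-summable because $q(s+1)>1$.

*Step 2: dependence of the loss on the field.* Fix $f^0$ in the class and $u\in G$, with trajectory $x^0$. By Cauchy's estimate, $f^0(t,\cdot,u(t))$ has Lipschitz constant $\Lambda=2M/\rho$ on the complex ball $|x-x^0(t)|<\rho/2$. Put $r_0=\rho e^{-\Lambda}/4$.

Let $\zeta$ be a finitely supported complex sequence with $\|\zeta\|_1<r_0$. By Gronwall's inequality, the solution for the field $f^0+\sum_i\zeta_i\phi_i$ satisfies

$$|x(t)-x^0(t)|\le e^\Lambda\Bigl\|\sum_i\zeta_i\phi_i\Bigr\|_*<\rho/4 .\tag{4}$$

Hence it exists on $[0,1]$. Its terminal value $x_1(1)$ is holomorphic in $\zeta$ and bounded by $B=M+\rho$.

Let $T_\nu(u)$ be the Taylor coefficients of this function at $\zeta=0$, where $\nu$ runs over finitely supported multi-indices. They are real. Cauchy's estimate on the polydisc with radii $r_0\nu_i/|\nu|$ gives, uniformly in $u$,

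$$|T_\nu(u)|\le Br_0^{-|\nu|}\frac{|\nu|^{|\nu|}}{\nu^\nu}\le B\Bigl(\frac e{r_0}\Bigr)^{|\nu|}\frac{|\nu|!}{\nu!}.\tag{5}$$

*Step 3: localization.* Let $q_0=q$ in case (a) and $q_0=1/2$ in case (b). Put $\beta_i=\min\{\kappa,2eb_i/r_0\}$. By dominated convergence, we can choose $\kappa>0$ so that

$$\sum_i\beta_i^{q_0}\le\tfrac12 .$$

Only finitely many $i$ have $2eb_i/r_0>\kappa$. For each of these, divide $[-b_i,b_i]$ into finitely many intervals of length at most $r_0\kappa/e$. This partitions the class into cells, whose number is bounded independently of $G$.

Choose a member $f^0$ of each non-empty cell. For $f$ in that cell, the numbers $\zeta_i=\theta_i(f)-\theta_i(f^0)$ satisfy $|\zeta_i|\le r_0\beta_i/e$. We claim that

$$L_f(u)=\sum_\nu T_\nu(u)\zeta^\nu .$$

The series converges absolutely by (5), since $\sum_i\beta_i\le1/2$. For finite truncations of $\zeta$, it is the Taylor expansion of Step 2. The truncated fields converge to $f$ in $\|\cdot\|_*$, so their losses converge to $L_f(u)$ by the estimate in (4), applied about $f$. This proves the claim.

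The losses of a cell are therefore dominated by

$$\lambda_\nu=B\frac{|\nu|!}{\nu!}\beta^\nu .$$

*Step 4: summation.* In case (a), use $(|\nu|!/\nu!)^q\le|\nu|!/\nu!$ and the multinomial theorem:

$$\sum_\nu\lambda_\nu^q\le B^q\sum_{l\ge0}\Bigl(\sum_i\beta_i^q\Bigr)^l\le2B^q .$$

In case (b), the multinomial theorem gives $(|\nu|!/\nu!)\beta^{\nu/2}\le1$, so $\lambda_\nu\le B\beta^{\nu/2}$. Since $\beta_i\le\min\{1/4,Cb_i\}$, we also have $\beta_i^{1/2}\le\exp(-ci^{1/d})$. Hence

$$\sum_\nu\lambda_\nu^q\le B^q\prod_{i\ge1}\bigl(1-e^{-cqi^{1/d}}\bigr)^{-1}.$$

The logarithm of the product is

$$\sum_{l\ge1}\frac1l\sum_{i\ge1}e^{-cqli^{1/d}}\le\sum_{l\ge1}\frac{d!}{l(cql)^d}\le Cq^{-d}.$$

Taking the union over the cells completes the proof. □

*Remark 1.* A dominated class is totally bounded in the supremum norm, and $G$ is totally bounded in the pseudometric $\sup_g|g(u)-g(u')|$. The choices in both algorithms can thus be made from fixed countable lists. We assume this is done, so all choices are measurable.

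**Lemma 2.** Let Assumption 1 hold. Suppose that $\mathcal L_N$ is dominated by $(\lambda_j)$ and that $L\in\mathcal L_{k_0}$ for some $k_0\le\lceil N/2\rceil$. Put

$$\gamma=\sum_j\log(1+\sqrt N\lambda_j),\qquad\bar\gamma=1+\gamma+\log(1/\delta).$$

Each of the following holds with probability at least $1-\delta$, where $C_\sigma$ depends only on $\sigma$.

(i) Under Algorithm A, if $6\gamma<N$, then $\sup_G|\hat L_N-L|\le C_\sigma\bar\gamma/\sqrt N$.

(ii) Under Algorithm B,

$$\sum_{k\le N}(L(u_k)-L^*)\le C_\sigma\bar\gamma\sqrt N+2(k_0+3\gamma)\sup_G|L| .$$

*Proof.* Put $\tau_j^2=\max\{\lambda_j^2,\lambda_j/\sqrt N\}$ and $\Phi(u)=(\tau_j\psi_j(u))_j\in\ell^2$. We use the inequality $\min\{1,z\}\le\frac32\log(1+z)$ for $z\ge0$. Any difference $h$ of two members of $\mathcal L_N$ can be written as $h=\langle v,\Phi\rangle$, with

$$\|v\|^2\le4\sum_j\min\{1,\sqrt N\lambda_j\}\le6\gamma .\tag{6}$$

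Write $\|v\|_V^2=\langle v,Vv\rangle$, and define

$$V_k=I+\sum_{i\le k}\Phi(u_i)\Phi(u_i)^{\mathsf T},\qquad S_k=\sum_{i\le k}\epsilon_i\Phi(u_i),\qquad z_k=\|\Phi(u_k)\|^2_{V_{k-1}^{-1}} .$$

Hadamard's inequality gives $\log\det V_N\le\sum_j\log(1+N\tau_j^2)\le2\gamma$. Since $\det V_k=(1+z_k)\det V_{k-1}$, it follows that

$$\sum_{k\le N}\min\{1,z_k\}\le3\gamma .\tag{7}$$

We now use the self-normalized inequality of Abbasi-Yadkori, in the form of Theorem 1 of Whitehouse *et al.* (2023). It applies to predictable vectors $\Phi(u_k)$ in a separable Hilbert space and conditionally $\sigma$-sub-Gaussian noise. It states that, with probability at least $1-\delta$,

$$\|S_k\|^2_{V_k^{-1}}\le\sigma^2\bigl(\log\det V_k+2\log(1/\delta)\bigr)\quad\text{for all }k .$$

Work on this event, and put $R=6\gamma+4\sigma^2(\gamma+\log(1/\delta))$. For $g\in\mathcal L_N$ with $g-L=\langle v,\Phi\rangle$, and for $k\le N$,

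$$Q_k(g)-Q_k(L)=\|v\|_{V_k}^2-\|v\|^2-2\langle v,S_k\rangle\ge\tfrac12\|v\|_{V_k}^2-R .\tag{8}$$

(i) By (7), some $k$ with $\lceil N/2\rceil\le k\le N$ has $z_k\le6\gamma/N$. Let $v$ represent the difference $g-g'$ chosen at that step. By (6), the chosen value of (2) is at most

$$\sqrt{z_k}\,\|v\|_{V_{k-1}}-a_k\bigl(\|v\|^2_{V_{k-1}}-6\gamma\bigr)\le\frac{z_k}{4a_k}+6a_k\gamma .$$

Both $\hat L_N$ and $L$ belong to $\mathcal L_k$, so they compete in (2) in either order. For $h=\hat L_N-L$ this gives

$$\sup_G|h|\le a_k\sum_{i<k}h(u_i)^2+\frac{z_k}{4a_k}+a_k(6\gamma+1).$$

Since $Q_N(\hat L_N)\le Q_N(L)+1$, inequality (8) bounds the sum by $2(R+1)$. Finally, $N^{-1/2}\le a_k\le(2/N)^{1/2}$, and (i) follows.

(ii) For $k\ge k_0$, the chosen pair $(g,u_k)$ satisfies

$$g(u_k)+a_kQ_{k-1}(g)\le L^*+a_kQ_{k-1}(L)+a_k .$$

Let $v$ represent $g-L$. By (8),

$$L(u_k)-L^*\le\sqrt{z_k}\,\|v\|_{V_{k-1}}-\frac{a_k}2\|v\|^2_{V_{k-1}}+a_k(R+1)\le\frac{z_k}{2a_k}+a_k(R+1).$$

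By (7), the steps with $k\ge k_0$ and $z_k\le1$ contribute at most $\frac32\gamma\sqrt N+2(R+1)\sqrt N$. There are at most $k_0+3\gamma$ other steps, and each contributes at most $2\sup_G|L|$. □

*Proof of Proposition 1.* Since $\log(1+z)\le z^q/q$ for $0<q\le1$,

$$\gamma\le q^{-1}N^{q/2}\sum_j\lambda_j^q .\tag{9}$$

Lemma 1 gives $\gamma\le C\Gamma_N$, where for $\mathcal F_\omega$ we take $q=(\log N)^{-1/(d+1)}$. Apply Lemma 2 with $k_0=1$. All losses are bounded by $M$, so the case $6\gamma\ge N$ is covered by enlarging $C$. Lastly,

$$L(\hat u_N)-L^*\le2\sup_G|\hat L_N-L|+1/N .\qquad\square$$

Knowledge of the class can be dispensed with in the analytic case. Call a plant *analytic* if its trajectories for $u\in G$ lie in some compact set $K$ and $f$ is real-analytic near $[0,1]\times K\times U$.

**Proposition 2.** There are classes $\mathcal L_k$, depending only on $U$ and $G$, with the following property. For every analytic plant, of any state dimension, and every noise satisfying Assumption 1, almost surely

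$$\sup_G|\hat L_N-L|\le N^{-1/2+o(1)},\qquad L(\hat u_N)-L^*\le N^{-1/2+o(1)}$$

under Algorithm A, and

$$\sum_{k\le N}(L(u_k)-L^*)\le N^{1/2+o(1)}$$

under Algorithm B.

*Proof.* Every analytic plant belongs to a class $\mathcal F_\omega$ in which $K$ is a finite union of rational cubes and $\rho,M$ are rational. Enumerate the non-empty classes of this kind, over all $n$. Let $\mathcal M_j$ be the set of losses of the first $j$ classes.

By Lemma 1(b) and (9), the quantity $\gamma$ for $\mathcal M_j$ is at most $A_jN^{1/j}$ for all $N$. We may take $A_j$ increasing to infinity. Let $j(k)$ be the largest $j$ with $A_j\le\log k$, or $1$ if there is none, and set $\mathcal L_k=\mathcal M_{j(k)}$.

Then $j(k)\to\infty$, so $L\in\mathcal L_{k_0}$ for some $k_0$. For large $N$, the class $\mathcal L_N$ has $\gamma\le N^{1/j(N)}\log N=N^{o(1)}$. Apply Lemma 2 with $\delta=N^{-2}$ and the Borel–Cantelli lemma. □

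*Remark 2.* Suppose that the plant is redrawn independently at each run from an unknown distribution on a known class $\mathcal F$. The mean loss lies in the closed convex hull of $\{L_f:f\in\mathcal F\}$, which is dominated by the same sequence. The run-to-run fluctuation is bounded, zero-mean noise. Proposition 1 therefore holds for the mean loss, with this hull as $\mathcal L_k$.

## 3. *Convergence rate of the profile*

In this section, $U=[-1,1]^m$ and $G$ consists of all measurable $U$-valued inputs.

Under quadratic growth, Proposition 2 alone gives only the rate $N^{-1/4+o(1)}$ for the profile. To do better, we must control the gradient of $\hat L_N-L$. This raises the difficulty identified by Sadegh (1997): at a boundary point, only one-sided variations are feasible. In addition, a variation on a short time interval produces only a small signal. The next lemma overcomes both difficulties by stretching the interval.

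**Lemma 3.** Let $f$ and $f'$ belong to classes of type $\mathcal F_\omega$, possibly with different state dimensions, and put $h=L_f-L_{f'}$. If $\sup_G|h|\le\eta$ with $0<\eta\le1/2$, then

$$|h(u)-h(u')|\le C\eta\log^4(1/\eta)\,\|u-u'\|_{L^1},\qquad u,u'\in G,$$

where $C$ depends only on the two classes.

*Proof.* Fix $u\in G$, $v\in U$ and an interval $I\subset[0,1]$ with $0<|I|\le1/2$. Define

$$u_\zeta=u+\zeta1_I(v-u),\qquad\dot\tau_\alpha=\frac\alpha{|I|}1_I+\frac{1-\alpha}{1-|I|}1_{[0,1]\setminus I},\qquad\tau_\alpha(0)=0 .$$

Consider the equation

$$\dot x=\dot\tau_\alpha(t)\,f(\tau_\alpha(t),x,u_\zeta(t)),\qquad x(0)=0 .\tag{10}$$

Let $F(\alpha,\zeta)$ be $x_1(1)$ minus the corresponding value for $f'$.

For $0<\alpha<1$ and $0\le\zeta\le1$, equation (10) is a time change of (1) with the feasible input $u_\zeta\circ\tau_\alpha^{-1}$. Its trajectory therefore stays in $K$, and $|F(\alpha,\zeta)|\le\eta$.

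Now move $(\alpha,\zeta)$ by a complex amount of size at most $\kappa$. Then $\dot\tau_\alpha$ changes by at most $2\kappa$ in $L^1$, while $\tau_\alpha$ and $u_\zeta$ change by at most $C\kappa$ uniformly. Recall that $\int_0^1\dot\tau_\alpha=1$. For small $\kappa$, on the tube of radius $\rho/4$ about the unperturbed trajectory, the right side of (10) thus changes by at most a function of $t$ with integral $C\kappa$. The unperturbed right side has Lipschitz constant $\Lambda\dot\tau_\alpha(t)$, whose integral is $\Lambda$.

Gronwall's inequality applies as in (4). Hence $F$ is holomorphic and bounded on a complex neighborhood of $[0,1]^2$. Neither the neighborhood nor the bound depends on $u$, $v$ or $I$.

The Chebyshev partial sum $P$ of $F$, of degree $l$ in each variable, consequently satisfies

$$|F-P|+|\partial_\alpha\partial_\zeta(F-P)|\le Ce^{-cl}\quad\text{on }[0,1]^2 .$$

Choose $l=\lceil C\log(1/\eta)\rceil$ so that the right side is at most $\eta$. Then $|P|\le2\eta$ on the square. Markov's polynomial inequality in each variable gives $|\partial_\alpha\partial_\zeta P|\le8l^4\eta$. Therefore

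$$|\partial_\alpha\partial_\zeta F|\le C\eta\log^4(1/\eta)\quad\text{on }[0,1]^2 .$$

At $\alpha=0$, the right side of (10) vanishes on $I$, so $\partial_\zeta F(0,\zeta)=0$. At $\alpha=|I|$, the time change is the identity, so $F(|I|,\zeta)=h(u_\zeta)$. Let $\nabla h(u)\in L^\infty([0,1];\mathbb R^m)$ be the gradient given by the adjoint equations of the two plants. Integrating in $\alpha$ gives

$$\Bigl|\int_I\nabla h(u)(t)\cdot(v-u(t))\,dt\Bigr|=|\partial_\zeta F(|I|,0)|\le C|I|\,\eta\log^4(1/\eta).$$

Take $v$ equal to plus and minus a coordinate vector, and subtract. Lebesgue's differentiation theorem gives $\|\nabla h(u)\|_\infty\le C\eta\log^4(1/\eta)$ for every $u\in G$. Integration along the segment from $u$ to $u'$ proves the lemma. □

*Assumption 3.* There are a minimizer $u^*\in G$ and $\mu>0$ such that $L(u)-L^*\ge\mu\|u-u^*\|^2$ whenever $u\in G$ and $L(u)-L^*\le\mu$. The norm is either that of $L^2$ or that of $L^1$.

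The $L^1$ version is the natural one for bang-bang optima.

**Proposition 3.** Let the constraints be the box constraints of this section, and let Assumptions 1 and 3 hold. If $f\in\mathcal F_\omega$ with the class known, Algorithm A satisfies, almost surely,

$$\|\hat u_N-u^*\|\le N^{-1/2+o(1)},\qquad L(\hat u_N)-L^*\le N^{-1+o(1)} .$$

The classes in Proposition 2 can be chosen so that the same holds for every analytic plant satisfying Assumption 3.

*Proof.* For the second statement, enlarge $A_j$ in the proof of Proposition 2 to exceed the constant of Lemma 3 for all pairs among the first $j$ classes. The constant relevant at step $N$ is then eventually at most $\log N$.

In either case, $h=\hat L_N-L$ satisfies $\sup_G|h|\le N^{-1/2+o(1)}$ almost surely. For a known class this follows from Proposition 1 with $\delta=N^{-2}$. By Lemma 3, $h$ has an $L^1$ Lipschitz constant $\ell_N\le N^{-1/2+o(1)}$.

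Eventually $L(\hat u_N)-L^*\le\mu$. Since $\|\cdot\|_{L^1}\le\|\cdot\|$, we then have

$$\mu\|\hat u_N-u^*\|^2\le L(\hat u_N)-L^*\le h(u^*)-h(\hat u_N)+\frac1N\le\ell_N\|\hat u_N-u^*\|+\frac1N .$$

Thus $\|\hat u_N-u^*\|\le\ell_N/\mu+(\mu N)^{-1/2}$, and both bounds follow. □

*Remark 3.* The exponent $1/2$ cannot be improved uniformly. The two plants $\dot x=(u\mp N^{-1/2})^2$ have optimal profiles at distance $2N^{-1/2}$, and their losses differ by at most $4N^{-1/2}$. With standard normal noise, the Kullback–Leibler divergence between the two laws of the data stays bounded.

## 4. *Lower bounds*

Take $m=1$, $U=[-1,1]$, and let $G$ contain all measurable $U$-valued inputs. Take $n=2$, $K=[-1,1]^2$, $\rho=M=1$, and independent standard normal noise. For a class $\mathcal F$, define

$$\mathcal E_N(\mathcal F)=\inf\ \sup_{f\in\mathcal F}E\{L_f(\hat u)-\inf_GL_f\}.$$

The first infimum is over all adaptive, randomized procedures that make $N$ measurements in $G$ and return $\hat u\in G$. For an integer $r\ge1$, let $\mathcal C_r$ be the class of smooth fields on $[0,1]\times\mathbb R^2\times U$ whose partial derivatives of orders $0,\dots,r$ are bounded by $1$.

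**Proposition 4.** For all large $N$,

(i) $\mathcal E_N(\mathcal F_s)\ge cN^{-s/(2s+2)}$;

(ii) $\mathcal E_N(\mathcal F_\omega)\ge cN^{-1/2}\exp(c\sqrt{\log N})$;

(iii) $\mathcal E_N(\mathcal C_r)\ge c(\log N)^{-r^2}$, and this holds even without noise.

The same bounds hold for the expected average excess loss of the measured inputs.

*Proof.* Let $\xi_1,\dots,\xi_p$ be independent random signs. Let $\chi\ge0$ be a smooth function supported in $(0,1)$, with integral $1$. We bound the error averaged over $\xi$.

(i) Let $p=\lceil N^{1/(2s+2)}\rceil$, and consider

$$\dot x_1=\kappa p^{-s}u\sum_{i=1}^p\xi_i\chi(pt-i+1),\qquad\dot x_2=0 .$$

This field is in $\mathcal F_s$ for a small constant $\kappa\le1/2$. Its loss is

$$L_\xi(u)=\kappa p^{-s-1}\sum_i\xi_i\bar u_i,\qquad\bar u_i=p\int_0^1\chi(pt-i+1)u(t)\,dt\in[-1,1],$$

and its minimum is $-\kappa p^{-s}$.

Changing one sign changes the loss by at most $2\kappa p^{-s-1}$. The two laws of the data then have divergence at most $2\kappa^2Np^{-2s-2}\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$. The returned input therefore satisfies $E\{\xi_i\bar u_i\}\ge-1/2$ for each $i$, so the mean error is at least $\kappa p^{-s}/2$.

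(ii) Put

$$k=\bigl\lfloor\sqrt{(\log N)/2400}\bigr\rfloor\ge2,\qquad p=200k,\qquad A=e^{-6p},\qquad\ell_\xi(t)=\sum_{j=1}^p\xi_j\cos\pi jt .$$

For $0<\kappa\le1$, consider

$$\dot x_2=Au\ell_\xi(t),\qquad\dot x_1=-\kappa kx_2^{k-1}Au\ell_\xi(t).$$

On the complex neighborhood, this field is bounded by $2Ape^{\pi p}(1+k2^{k-1})\le1$, so it is in $\mathcal F_\omega$. Its loss is

$$L_\xi(u)=-\kappa\Bigl(A\int_0^1\ell_\xi u\Bigr)^k .$$

Choose $\kappa$ so that

$$\eta:=\kappa\bigl(A\sqrt p/7\bigr)^k=\frac{2^k}{8\sqrt N}.$$

Here $\kappa\le1$, because $\sqrt p/7\ge2$ and $A^k=e^{-1200k^2}\ge N^{-1/2}$.

We have $\|\ell_\xi\|_2^2=p/2$ and $E\|\ell_\xi\|_4^4\le3p^2$. With probability at least $1/2$, therefore, $\|\ell_\xi\|_4^4\le6p^2$. On this event, Hölder's inequality gives

$$\|\ell_\xi\|_1\ge\|\ell_\xi\|_2^3/\|\ell_\xi\|_4^2\ge\sqrt p/7,$$

and the input $u=\operatorname{sign}\ell_\xi$ shows that $\inf_GL_\xi\le-\eta$.

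For fixed $u$, the integral $\int\ell_\xi u$ is a Rademacher sum. Its variance is at most $1/2$ by Bessel's inequality, so its moment of order $2k$ is at most $k^k$. Hence

$$E_\xi L_\xi(u)^2\le\eta^2(49k/p)^k\le4^{-k}\eta^2=\frac1{64N}.\tag{11}$$

Let $P$ be the joint law of $\xi$, the data and $\hat u$. Let $P_0$ be their joint law when the data come from the zero loss, independently of $\xi$. By (11) and the chain rule, $\mathrm{KL}(P_0\|P)\le1/128$. The total variation distance is thus at most $1/16$.

Also by (11), $P_0(|L_\xi(\hat u)|\ge\eta/2)\le4^{1-k}\le1/4$. The event

$$\{\inf_GL_\xi\le-\eta,\quad L_\xi(\hat u)>-\eta/2\}$$

therefore has $P$-probability at least $\frac12-\frac14-\frac1{16}=\frac3{16}$. The mean error is at least $3\eta/32$, which proves (ii).

(iii) Let $p=\lceil8\log(2N+2)\rceil$ and $\vartheta=\kappa p^{-r}/2$. Let $\Xi:\mathbb R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. Consider

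$$\dot x_2=\kappa p^{-r}u\sum_{i=1}^p\xi_i\chi(2pt-i+1),\qquad\dot x_1=-\kappa\vartheta^r\chi(2t-1)\,\Xi(x_2/\vartheta).$$

For a small constant $\kappa$, this field is in $\mathcal C_r$. The state $x_2$ moves only before time $1/2$, and $x_1$ only afterwards. Consequently

$$L_\xi(u)=-\tfrac12\kappa\vartheta^r\,\Xi\Bigl(\frac1p\sum_i\xi_i\bar u_i\Bigr),\qquad\bar u_i=2p\int_0^1\chi(2pt-i+1)u(t)\,dt ,$$

and the minimum is $-\kappa\vartheta^r/2$. For fixed $u$, Hoeffding's inequality gives $\Pr(L_\xi(u)\ne0)\le e^{-p/8}$.

Run the procedure on the zero loss. With probability at least $1-(N+1)e^{-p/8}\ge1/2$, the function $L_\xi$ vanishes at all $N$ measured inputs and at the returned one. On this event, the run on $L_\xi$ with the same noise and randomization is identical. The mean error is therefore at least $\kappa\vartheta^r/4\ge c(\log N)^{-r^2}$.

The final assertion follows by returning one of the measured inputs uniformly at random. □

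Integrating the tail bound of Proposition 1 and combining it with Proposition 4 gives

$$\mathcal E_N(\mathcal F_s)=N^{-s/(2s+2)+o(1)},\qquad\mathcal E_N(\mathcal F_\omega)=N^{-1/2+o(1)} .$$

*Remark 4.* The losses in (i) are linear in the input. Thus hidden analytic nonlinearities, and the local minima that they create, do not change the minimax exponent. By (ii), the factor $N^{o(1)}$ for $\mathcal F_\omega$ cannot be replaced by a power of $\log N$. By (iii), no bound on finitely many derivatives yields a polynomial rate.

## 5. *Illustrative example*

The reactor considered by Sadegh (1997) carries out the reactions $A\to B\to C$, with

$$\dot x_A=-k_1(T)x_A,\qquad\dot x_B=k_1(T)x_A-k_2(T)x_B,\qquad k_i(T)=k_{i0}e^{-E_i/RT}.$$

The aim is to maximize $x_B(t_f)$ subject to $335\le T(t)\le342$. Put $T=338.5+3.5u$. The field is analytic for $T>0$. The concentrations remain non-negative and their sum does not increase, so all trajectories lie in a compact set. After the reductions following (1), this is an analytic plant.

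Proposition 2 therefore gives a yield within $N^{-1/2+o(1)}$ of the best yield over all measurable temperature profiles. The temperature limits are respected in every run. The algorithm is not told the rate laws or the number of species.

The conclusion persists with any finite number of unknown side reactions having analytic kinetics and bounded concentrations. It also persists if $G$ imposes heating-rate limits, an energy budget or finitely many temperature levels. If $G$ consists of profiles with $p$ constant pieces, the bound of Proposition 1 is uniform in $p$.

Sadegh measured performance by the relative $L^2$ error of the eight-piece profile and observed an empirical exponent of $0.338$. For comparison, the best exponent in the unconstrained theory of Spall (1992) is $1/3$. Whenever Assumption 3 holds in $L^2$, Proposition 3 gives the exponent $1/2-o(1)$ without discretization. We have not verified Assumption 3 for the numerical constants of that example; the statement about the yield does not require it.

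## 6. *Concluding remarks*

For analytic plants with bounded inputs and trajectories, global optimal control from noisy terminal measurements has the same rate exponent as the estimation of a mean. This rate is attained with feasible measurements on an arbitrary constraint set. Finite smoothness in time lowers the exponent to $s/(2s+2)$, while finite smoothness in all variables rules out polynomial rates. The single gain sequence $a_k=k^{-1/2}$ attains the optimal exponent for $\mathcal F_\omega$ and for each known class $\mathcal F_s$.

The results concern the number of measurements. Unlike SPSA, the algorithms solve global optimization problems over candidate models, and no claim is made about their computational cost. The constants obtained here grow rapidly with the state dimension and with $M/\rho$, and hence with the horizon. It remains open whether a simple simultaneous perturbation design attains the same rates. The exact subpolynomial factor for $\mathcal F_\omega$ is also open: in the setting of Section 4, its logarithm lies between $c(\log N)^{1/2}$ and $C(\log N)^{d/(d+1)}$.
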